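# Sharp Limits of Test-Decision Sampling in Targeted Distributionally Robust Optimization with Piecewise Affine Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Cheng, Hanasusanto and Wang (2026) define an ambiguity set by one expected-loss constraint for each feasible decision. They approximate it using $M$ sampled test decisions and leave open whether adaptive sampling can improve their $\widetilde{\mathcal O}(M^{-1/2})$ rate. We determine the best dimension-free rate when the loss is a maximum of $J\ge2$ biaffine pieces, the decision set is compact and convex, the support is closed and convex, and the reference distribution is empirical. For $M\le J^J/2$, the worst-case normalized error of the best $M$ feasible test decisions has order $\min\{1,\sqrt{\log(2+J/M)/M}\}$. It is positive for every $M<J^J$ and zero for $M\ge J^J$. The last fact comes from an exact finite convex reformulation, which solves polyhedral instances in time $J^{\mathcal O(J)}$ times a polynomial. On such instances, empirical risk minimization is suboptimal by at most the ambiguity radius. We prove that improving this guarantee by any constant factor is NP-hard and takes time $J^{\Omega(J)}$ under the exponential time hypothesis.

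*Key words:* distributionally robust optimization, integral probability metric, semi-infinite programming, adaptive sampling, lower bounds

## 1. Introduction

In distributionally robust optimization (DRO), a decision $x\in\mathcal X$ is judged by its largest expected loss over a family $\mathcal P$ of distributions:

$$\min_{x\in\mathcal X}\ \sup_{\mathbb Q\in\mathcal P}\ \mathbb E_{\mathbb Q}[\ell(x,\tilde\xi)].$$

Fang et al. (2026) build this family from the loss itself. Their targeted integral probability metric (TIPM) ambiguity set is the case $T=\mathcal X$ of

$$\mathcal P(T):=\left\{\mathbb Q\in\mathscr P(\Xi):\ \begin{array}{l}\mathbb E_{\mathbb Q}[\ell(z,\tilde\xi)]\le\mathbb E_{\hat{\mathbb P}_N}[\ell(z,\tilde\xi)]+\epsilon\quad\forall z\in T\\ \mathbb E_{\mathbb Q}[\|\tilde\xi\|^2]\le\Omega\end{array}\right\}.\tag{1}$$

For computation, they take $T$ to consist of $M$ independent *test decisions* drawn from an auxiliary distribution. For a loss with $J$ pieces, a compact support and a fixed confidence level, the leading term of their suboptimality bound is

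$$\gamma^\star R\sqrt{J\log J\,(\log M)^3/M}.\tag{2}$$

Here $R$ measures the scale of the loss. The constant $\gamma^\star$ bounds the density of an optimal dual measure with respect to the sampling distribution. The authors make it finite by mixing that measure, which is not known in advance, into the sampler. They list faster rates through adaptive sampling as a direction for future research.

This raises two questions. How accurate can $M$ test decisions be when they are chosen with full knowledge of the instance? And how accurate can they be when they must be found efficiently? We answer both.

**Informal Theorem.** *Let $\mathcal X$ and $\Xi$ be convex and the reference distribution empirical. Fix $J\ge2$, and take the worst case over instances of all dimensions. The error of the best $M$ feasible test decisions is*

$$\Theta\left(R\min\left\{1,\sqrt{\frac{\log(2+J/M)}{M}}\right\}\right)\qquad\text{for }1\le M\le J^J/2,$$

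*and it vanishes if and only if $M\ge J^J$.*

In the worst case, therefore, no selection rule improves the exponent $1/2$ until $M$ is within a factor of two of $J^J$. At $M=J^J$, the continuum of constraints can be replaced without any error.

Our contributions, all under the assumptions of Section 2, are the following.

- **An exact finite reformulation.** The TIPM problem is a convex program with $J^J$ blocks of variables, and its solution supplies an exact test set. For fixed $J$, sampling is unnecessary (Theorem 1).

- **The optimal rate and the exactness threshold.** We prove the matching bounds above. The upper bound has only logarithmic dependence on $J$ and allows unbounded support. The lower bound holds for all test sets simultaneously, and it applies to the computed decision as well as the optimal value (Theorems 2 and 3).

- **A matching computational barrier.** Empirical risk minimization (ERM) is always $\epsilon$-optimal for the TIPM problem. For every fixed $\rho<1$, finding a $\rho\epsilon$-optimal decision for polyhedral instances is NP-hard, and takes time $J^{\Omega(J)}$ under the exponential time hypothesis (Theorem 4). Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time sampler has a rate $M^{-a}$ with a fixed $a>0$ and a polynomial prefactor (Corollary 1).

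### 1.1. Related Literature

**Infinitely constrained ambiguity sets.** Chen, Sim and Xu (2019) solve such problems by generating constraints one at a time. To our knowledge, the bounds of Fang et al. (2026) are the only published rates for the TIPM set. Recent lower bounds in DRO count samples of the uncertainty (Li 2026) or atoms of a least-favorable distribution (Chen, Fattahi and Shafiee 2026). We count constraints of the ambiguity set. Helly-type arguments bound the number of relevant constraints by the number of variables (Calafiore and Campi 2005), but that bound depends on the dimension.

**Finite reductions.** Theorem 1 combines two known devices. The first reduces a worst-case distribution to one atom per piece of the loss (Han et al. 2015, Zhen et al. 2021). The second expands a sum of maxima into a single maximum (Gorissen and den Hertog 2013). Our lower bounds show that the size of this expansion is unavoidable for the TIPM set.

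**Sparse approximation.** Our upper bound uses the partial coloring method of Gluskin (1989) and Giannopoulos (1997). Reis and Rothvoss (2022) use vector balancing to sparsify convex combinations, and the scalar case of Lemma 3 below is their $\ell_\infty$ bound. Lower bounds for sparse mixed strategies are due to Althöfer (1994) and Klein and Young (2015). Those lower bounds do not transfer directly, because $\mathcal X$ is convex and a single test decision can itself be a mixture of many vertices. Our constructions use the pieces of the loss to make such mixtures ineffective.

**Complexity.** Lower bounds of the form $k^{\Omega(k)}$ under the exponential time hypothesis were developed by Lokshtanov et al. (2018). To reach every factor $\rho<1$, we use the pruning argument for membership-comparable sets (Ogihara 1995, Beigel et al. 1995, Agrawal and Arvind 1996).

### 1.2. Paper Structure and Notation

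**Paper structure.** Section 2 gives the model and its reformulation. Section 3 treats the best test sets, and Section 4 the cost of finding them. All proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\bar x=(x,1)$ and $\bar\xi=(\xi,1)$. The norm $\|\cdot\|$ is Euclidean, $e_i$ is a coordinate vector, and $\delta_\xi$ is a point mass. The set of distributions on $\Xi$ is $\mathscr P(\Xi)$, and $\sigma_\Xi$ is the support function of $\Xi$. The suprema of the norm over $\mathcal X$ and $\Xi$ are $R_x$ and $R_\xi$.

## 2. An Exact Finite Reformulation

As in Fang et al. (2026), the loss is

$$\ell(x,\xi)=\max_{k\in[J]}\ \bar\xi^\top C_k\bar x$$

for given matrices $C_1,\dots,C_J$. We use two assumptions.

**(A)** *Decisions and data.* The set $\mathcal X\subseteq\mathbb R^{D_x}$ is nonempty, compact and convex, and $\epsilon>0$. The distribution $\hat{\mathbb P}_N$ is the empirical distribution of $\hat\xi_1,\dots,\hat\xi_N\in\Xi$, and its second moment is less than $\Omega$.

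**(B)** *Support.* The set $\Xi\subseteq\mathbb R^{D_\xi}$ is closed and convex, and may be unbounded.

Let $L_{\mathbb Q}(x)=\mathbb E_{\mathbb Q}[\ell(x,\tilde\xi)]$ and $\hat L=L_{\hat{\mathbb P}_N}$. For a test set $T\subseteq\mathcal X$, define

$$F_T(x)=\sup_{\mathbb Q\in\mathcal P(T)}L_{\mathbb Q}(x),\qquad v(T)=\min_{x\in\mathcal X}F_T(x).$$

The exact problem has objective $F=F_{\mathcal X}$ and value $v=v(\mathcal X)$. Since $F\le F_T$, every minimizer $x_T$ of $F_T$ satisfies

$$0\le F(x_T)-v\le v(T)-v.\tag{3}$$

Moreover, $\hat{\mathbb P}_N$ belongs to $\mathcal P(\mathcal X)$ and each $x\in\mathcal X$ is itself a test decision. Hence

$$\hat L(x)\le F(x)\le\hat L(x)+\epsilon.\tag{4}$$

We call a map $\pi:[J]\to[J]$ a *pattern*, and denote the set of all $J^J$ patterns by $\Pi$. Let $\mathcal K=\{\lambda\bar z:\lambda\ge0,\ z\in\mathcal X\}$, which is a closed convex cone.

**Theorem 1.** *Under (A) and (B), minimizing $F$ over $\mathcal X$ is equivalent to the convex program*

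$$\begin{aligned}\min\quad&\alpha+\beta\Omega+\sum_{\pi\in\Pi}\Big(\epsilon\lambda_\pi+\frac1N\sum_{i\in[N]}\max_{k\in[J]}\,(\hat\xi_i,1)^\top C_kw_\pi\Big)\\ \text{s.t.}\quad&x\in\mathcal X,\quad\alpha\in\mathbb R,\quad\beta\ge0,\quad w_\pi\in\mathcal K\quad\forall\pi\in\Pi,\\&\bar\xi^\top\Big(C_j\bar x-\sum_{\pi\in\Pi}C_{\pi(j)}w_\pi\Big)\le\alpha+\beta\|\xi\|^2\quad\forall\xi\in\Xi,\ j\in[J],\end{aligned}\tag{5}$$

*where $\lambda_\pi$ is the last coordinate of $w_\pi$. The minimum is attained, and every optimal solution gives a test set $T=\{z:w_\pi=\lambda_\pi\bar z\text{ for some }\pi\text{ with }\lambda_\pi>0\}$ with $v(T)=v$. Furthermore, some test set with $v(T)=v$ has at most $\min\{J^J,\,J(D_\xi+1)\}$ elements.*

Each of the $J$ robust constraints in (5) has a standard finite form. By conjugate duality (Rockafellar 1970, Theorem 16.4), the inequality $c^\top\xi+c'\le\alpha+\beta\|\xi\|^2$ holds on $\Xi$ if and only if

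$$\zeta+\sigma_\Xi(\theta)+c'\le\alpha,\qquad\|c-\theta\|^2\le4\beta\zeta$$

for some $\theta$ and some $\zeta\ge0$. Thus (5) is a second-order cone program when $\mathcal X$ and $\Xi$ are polyhedra or Euclidean balls.

The count $J^J$ arises as follows. The adversary needs only $J$ atoms, and a test decision activates one of $J$ pieces at each atom. Test decisions with the same pattern can be averaged into one. For absolute-deviation regression with an empirical reference, $J=2$, so four test decisions are exact in every dimension.

## 3. Optimal Selection of Test Decisions

We measure the scale of an instance and the rate by

$$R=\max_k\|C_k\|_{\mathrm{op}}\sqrt{1+R_x^2}\sqrt{1+\min\{\Omega,R_\xi^2\}},\qquad\psi(J,M)=\min\left\{1,\sqrt{\frac{\log(2+J/M)}M}\right\}.$$

This $R$ is at most the constant in (2), and the two coincide in all our lower-bound instances.

### 3.1. Upper Bound

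**Theorem 2.** *There is an absolute constant $C$ with the following property. Under (A) and (B), for every $M\ge1$ there is a set $T\subseteq\mathcal X$ with $|T|\le M$ and*

$$v(T)-v\le C\,R\,\psi(J,M).$$

This is an existence result. The proof sparsifies an optimal solution of (5), whose weights $\lambda_\pi$ sum to at most one.

**Remark 1 (Dependence on the number of pieces).** For $M\ge J$, the bound is $\mathcal O(R/\sqrt M)$, with no factor depending on $J$. A two-stage linear loss with $l$ recourse constraints can have exponentially many pieces, but at most $2^l$. Theorem 2 then gives $\mathcal O(R\sqrt{l/M})$, whereas (2) can be exponential in $l$.

### 3.2. Lower Bounds

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $J\ge2$ and $1\le M<J^J$, there is an instance with $J$ pieces, compact support and $R>0$ that satisfies (A) and (B), such that for every $T\subseteq\mathcal X$ with $|T|\le M$, the function $F_T$ has a unique minimizer $x_T$ and*

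$$F(x_T)-v\ \ge\ c\left(1-\frac M{J^J}\right)R\,\psi(J,M).$$

*The instance has $D_x=\mathcal O(M)$ and $D_\xi=\mathcal O(J+M)$.*

Together with (3), Theorems 1–3 give the Informal Theorem for both the value error and the suboptimality. The instance in Theorem 3 is fixed before $T$ is chosen. The bound therefore covers importance sampling, cutting-plane methods and every other rule for choosing feasible test decisions in (1).

The proof uses two constructions. In the first, different vertices of the decision set receive different patterns. Averaging vertices then lowers the loss at some atom, which weakens the resulting constraint. This gives the rate $M^{-1/2}$ and the threshold $J^J$. The second construction arranges the pieces in a Latin square, so that every test decision is dominated by a vertex on the adversary's support. This gives the logarithmic factor.

The threshold depends on convexity of the support, as the next result shows.

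**Proposition 1.** *There is an absolute constant $c>0$ with the following property. For every $M\ge1$, there is an instance satisfying (A), with $J=2$, $R>0$ and $\Xi$ the product of a finite set and a compact convex set, such that $F(x_T)-v\ge cR/\sqrt M$ for every $T\subseteq\mathcal X$ with $|T|\le M$.*

With mixed discrete and continuous uncertainty, then, no dimension-free number of test decisions is exact, even for two pieces.

## 4. Computational Limits

Call an instance *polyhedral* if it satisfies (A), the sets $\mathcal X$ and $\Xi$ are polytopes given by linear inequalities, all data are rational, and $\Omega\ge R_\xi^2$. Let $\mathsf b$ be its bit length. By Theorem 1, such an instance has an exact test set of polynomial cardinality. Finding even a moderately good one turns out to be intractable.

We use the exponential time hypothesis (ETH) in the following equivalent form (Impagliazzo et al. 2001): for some $c_{\rm ETH}>0$, no deterministic algorithm decides 3-SAT with $m$ clauses in time $\mathcal O(2^{c_{\rm ETH}m})$.

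**Theorem 4.** *Consider polyhedral instances, and fix $\rho\in[0,1)$.*

1. *An optimal decision can be computed in time $J^{\mathcal O(J)}\operatorname{poly}(\mathsf b)$. In time $\operatorname{poly}(\mathsf b)$, ERM gives a decision with $F(x)-v\le\epsilon$.*
2. *If a polynomial-time algorithm always returns $x\in\mathcal X$ with $F(x)-v\le\rho\epsilon$, then $\mathrm P=\mathrm{NP}$. If a randomized one does so with probability at least $2/3$, then $\mathrm{NP}=\mathrm{RP}$.*
3. *Under ETH, there is $c>0$, independent of $\rho$, such that no deterministic algorithm returns such a decision in time $J^{cJ}\operatorname{poly}(\mathsf b)$.*

Under ETH, improving on ERM by one percent thus has the same worst-case complexity $J^{\Theta(J)}$ as solving the problem exactly.

**Corollary 1.** *Fix $a>0$ and suppose $\mathrm{NP}\ne\mathrm{RP}$. No randomized scheme can take a polyhedral instance and an integer $M$, run in time $\operatorname{poly}(\mathsf b,M)$, and return $T\subseteq\mathcal X$ with $|T|\le M$ such that, with probability at least $2/3$, every minimizer $x_T$ of $F_T$ satisfies*

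$$F(x_T)-v\le\operatorname{poly}(\mathsf b)\,R\,M^{-a}.$$

*This holds already for instances with $R_\xi=1$ and $\Omega=2$.*

**Remark 2 (The dominance constant).** Corollary 1 is consistent with the guarantee of Fang et al. (2026), which is conditional on $\gamma^\star$. It shows that this dependence cannot be removed. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time sampler attains (2) with $\gamma^\star$ replaced by a polynomial in the input size.

## 5. Concluding Remarks

For convex supports and empirical references, the quantity $J^J$ governs the TIPM problem in three ways. It is the exact dimension-free number of test decisions required. It marks, up to a factor of two, the end of the range in which $M^{-1/2}$ is the best rate. Under ETH, it also gives the cost of solving polyhedral instances, up to the constant in the exponent.

These are worst-case results about optimization error. They do not affect the statistical guarantees of Fang et al. (2026), and they allow faster rates for particular losses or in fixed dimension. For $J^J/2<M<J^J$, our two bounds differ by the factor $1-M/J^J$. Our upper bounds use convexity of $\hat L$, so they do not cover the median-of-means reference.

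## Appendix A. Proofs of Section 2

Let $\mathcal Y_0$ be the set of all $y=(p_1\bar\xi_1,\dots,p_J\bar\xi_J)$, where $p$ is a probability vector and each $\xi_j\in\Xi$. By (B), this set is convex. The function $y\mapsto\sum_jp_j\|\xi_j\|^2$ is convex on it, being a sum of perspective functions. Let $\mathcal Y\subseteq\mathcal Y_0$ be the set on which this function is at most $\Omega$. By Jensen's inequality,

$$\sum_j\|y_j\|\le\varrho:=\sqrt{1+\min\{\Omega,R_\xi^2\}}\qquad\forall y\in\mathcal Y.\tag{6}$$

The set $\mathcal Y$ is also closed. Along a convergent sequence in $\mathcal Y$, either $p_j$ has a positive limit and $\xi_j$ converges in $\Xi$, or $p_j\to0$ and $\|p_j\xi_j\|\le\sqrt{p_j\Omega}\to0$. Dropping terms of the second kind can only lower the second moment. Thus $\mathcal Y$ is compact and convex.

Define

$$f_x(y)=\sum_jy_j^\top C_j\bar x,\qquad g_\pi(y,z)=\sum_jy_j^\top C_{\pi(j)}\bar z-\hat L(z)-\epsilon.$$

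**Lemma 1.** *For all $x\in\mathcal X$ and $T\subseteq\mathcal X$,*

$$F_T(x)=\max\{f_x(y):\ y\in\mathcal Y,\ g_\pi(y,z)\le0\ \ \forall\pi\in\Pi,\ z\in T\}.$$

*Moreover, some $\hat y\in\mathcal Y$ satisfies $f_x(\hat y)=\hat L(x)$ and $g_\pi(\hat y,z)\le-\epsilon$ for all $\pi\in\Pi$ and $z\in\mathcal X$.*

*Proof.* Partition $\Xi$ into sets $\Xi_j$ according to the first piece that attains $\ell(x,\xi)$. Given $\mathbb Q\in\mathcal P(T)$, put $y_j=\int_{\Xi_j}\bar\xi\,d\mathbb Q$. Conditional means lie in $\Xi$, so Jensen's inequality gives $y\in\mathcal Y$. We have $f_x(y)=L_{\mathbb Q}(x)$. Since every piece is at most the loss,

$$g_\pi(y,z)\le L_{\mathbb Q}(z)-\hat L(z)-\epsilon.$$

This proves "$\le$", and the choice $\mathbb Q=\hat{\mathbb P}_N$ gives $\hat y$.

Conversely, let $y$ be feasible and put $\mathbb Q=\sum_jp_j\delta_{\xi_j}$. Then $L_{\mathbb Q}(z)=\max_\pi\sum_jy_j^\top C_{\pi(j)}\bar z$ for all $z$. Hence $\mathbb Q\in\mathcal P(T)$ and $L_{\mathbb Q}(x)\ge f_x(y)$. ∎

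For $\lambda\in\mathbb R_+^\Pi$ and $\mathbf z=(z_\pi)\in\mathcal X^\Pi$, let

$$\Lambda_x(\lambda,\mathbf z)=\max_{y\in\mathcal Y}\Big\{f_x(y)-\sum_\pi\lambda_\pi g_\pi(y,z_\pi)\Big\}.$$

Lemma 1 implies

$$F(x)\le F_T(x)\le\Lambda_x(\lambda,\mathbf z)\qquad\text{for }T=\{z_\pi:\lambda_\pi>0\}.\tag{7}$$

**Lemma 2.** *For every $x\in\mathcal X$, there is a pair $(\lambda,\mathbf z)$ with $\Lambda_x(\lambda,\mathbf z)=F(x)$ and $\sum_\pi\lambda_\pi\le1$.*

*Proof.* By Lemma 1, $F(x)$ is the maximum of $f_x$ over $\mathcal Y$ subject to the finitely many convex constraints $\max_{z\in\mathcal X}g_\pi(y,z)\le0$. The point $\hat y$ satisfies them strictly. Lagrangian duality therefore gives $\lambda\ge0$ with

$$F(x)=\max_{y\in\mathcal Y}\ \min_{\mathbf z\in\mathcal X^\Pi}\Big\{f_x(y)-\sum_\pi\lambda_\pi g_\pi(y,z_\pi)\Big\}.$$

The expression in braces is continuous, affine in $y$, and convex in $\mathbf z$ because $\hat L$ is convex. Both sets are compact and convex. By the minimax theorem, $F(x)=\Lambda_x(\lambda,\mathbf z)$ for some $\mathbf z$.

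Evaluating at $\hat y$ gives $F(x)\ge\hat L(x)+\epsilon\sum_\pi\lambda_\pi$. Now (4) yields $\sum_\pi\lambda_\pi\le1$. ∎

*Proof of Theorem 1.* Put $w_\pi=\lambda_\pi\bar z_\pi$ and $c_j=C_j\bar x-\sum_\pi C_{\pi(j)}w_\pi$. Then

$$\Lambda_x(\lambda,\mathbf z)=\sum_\pi\lambda_\pi\big(\hat L(z_\pi)+\epsilon\big)+\max_{y\in\mathcal Y}\sum_jy_j^\top c_j.\tag{8}$$

By positive homogeneity, the first term equals the sum over $\pi$ in the objective of (5). In the second term, the moment constraint is strictly feasible over $\mathcal Y_0$ by (A). Dualizing it gives

$$\max_{y\in\mathcal Y}\sum_jy_j^\top c_j=\min_{\beta\ge0}\Big\{\beta\Omega+\max_j\sup_{\xi\in\Xi}\big(\bar\xi^\top c_j-\beta\|\xi\|^2\big)\Big\}.$$

So minimizing (5) over $(\alpha,\beta)$ gives $\Lambda_x(\lambda,\mathbf z)$. By (7) and Lemma 2, minimizing also over $(w_\pi)$ gives $F(x)$, and the minimum is attained. This proves the equivalence. At an optimal solution, (7) gives $v\le v(T)\le F_T(x)\le v$.

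Finally, the last coordinates of the $y_j$ sum to one on $\mathcal Y$. Each $g_\pi(\cdot,z_\pi)$ therefore agrees on $\mathcal Y$ with a linear functional on $\mathbb R^{J(D_\xi+1)}$. By Carathéodory's theorem for cones, we can replace $\lambda$ by a nonnegative vector with at most $J(D_\xi+1)$ nonzero entries without changing $\Lambda_x$. Applying (7) again completes the proof. ∎

## Appendix B. Proofs of Section 3

### B.1. Upper Bound

We use three facts about the standard Gaussian measure $\gamma$ on $\mathbb R^m$.

- An $L$-Lipschitz function exceeds its mean by $\tau L$ with probability at most $e^{-\tau^2/2}$.
- Closed symmetric convex sets satisfy $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$ (Royen 2014).
- A symmetric set satisfies $\gamma(K+a)=e^{-\|a\|^2/2}\int_K\cosh(a^\top g)\,d\gamma(g)\ge e^{-\|a\|^2/2}\gamma(K)$.

**Lemma 3.** *Let $u_{ij}$, for $i\in[n]$ and $j\in[B]$, be Euclidean vectors of norm at most one, whose dimension may depend on $j$. Let $\lambda\in\mathbb R_+^n$ satisfy $\sum_i\lambda_i\le1$. For every $M\ge1$, there is $\lambda'\in\mathbb R_+^n$ with at most $M$ nonzero entries and*

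$$\max_j\Big\|\sum_i(\lambda_i-\lambda'_i)u_{ij}\Big\|\le C_1\psi(B,M),$$

*where $C_1$ is an absolute constant.*

*Proof.* Add the scalars $u_{i,B+1}=1$, which track the total weight.

*Step 1: Partial coloring.* Let $V_1,\dots,V_{B+1}$ be matrices with $m$ columns, each column of norm at most one. Put

$$\tau=\sqrt{2\log\big(2+32(B+1)/m\big)},\qquad K=\{g:\ \|V_jg\|\le(1+\tau)\sqrt m\ \ \forall j\}.$$

The function $g\mapsto\|V_jg\|$ is $\sqrt m$-Lipschitz and has Gaussian mean at most $\sqrt m$. Since $e^{-\tau^2/2}\le1/2$, the first two facts give

$$\gamma(K)\ge(1-e^{-\tau^2/2})^{B+1}\ge\exp\big(-2(B+1)e^{-\tau^2/2}\big)\ge e^{-m/16}.$$

By the third fact, $\gamma(K+\sigma/4)\ge e^{-3m/32}$ for all $\sigma\in\{\pm1\}^m$. Some point therefore lies in more than $2^me^{-m/8}$ of these translates. By Hoeffding's inequality, a Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ elements. Hence two intersecting translates have labels $\sigma,\sigma'$ that differ in more than $m/4$ positions.

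The vector $\chi=(\sigma-\sigma')/2$ lies in $4K\cap\{0,\pm1\}^m$. After a change of sign if necessary, at least $m/8$ of its entries equal $-1$.

*Step 2: Iteration.* Suppose the current weights have $s>M$ nonzero entries and sum to $W$. The $m=\lceil s/2\rceil$ smallest nonzero weights are each at most $2W/s$. Apply Step 1 to these indices, with columns $s\lambda_iu_{ij}/(2W)$, and replace $\lambda_i$ by $(1+\chi_i)\lambda_i$.

The weights stay nonnegative, and at most $15s/16$ of them are nonzero. Each of the $B+1$ weighted sums moves by at most $W\eta(s)$, where

$$\eta(s)=C_2\sqrt{\log(2+B/s)/s}$$

and $C_2$ is absolute. In particular, the new total weight is at most $W(1+\eta(s))$.

Repeat until at most $M$ weights remain, and let $\eta$ be the sum of the values $\eta(s)$ encountered. The support sizes decrease geometrically and exceed $M$, so $\eta=\mathcal O(\sqrt{\log(2+B/M)/M})$. The total weight never exceeds $e^\eta$, so the total error is at most $\eta e^\eta$. The alternative choice $\lambda'=0$ has error at most one. The better of the two has error at most $\min\{1,e\eta\}$. ∎

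*Proof of Theorem 2.* Every $\mathbb Q$ satisfying the moment constraint has $|L_{\mathbb Q}|\le R$ on $\mathcal X$. If $\epsilon\ge2R$, all loss constraints are redundant and $T=\emptyset$ is exact. Assume therefore that $\epsilon<2R$.

Take $(\lambda,\mathbf z)$ from Lemma 2 at a minimizer $x$ of $F$. Apply Lemma 3 with $B=J+1$ to

$$u_{\pi j}=\frac{\varrho\,C_{\pi(j)}\bar z_\pi}{R}\quad(j\in[J]),\qquad u_{\pi,J+1}=\frac{\hat L(z_\pi)+\epsilon}{3R}.$$

By (6) and (8), the resulting $\lambda'$ satisfies

$$\Lambda_x(\lambda',\mathbf z)\le\Lambda_x(\lambda,\mathbf z)+4C_1R\,\psi(J+1,M)\le v+8C_1R\,\psi(J,M).$$

The claim follows from (7). ∎

### B.2. Lower Bounds

We first reduce the problem to evaluating a single decision. An *evaluation problem* consists of:

- a compact convex set $Z$ and a compact set $\Xi\ni0$, each contained in the ball of radius $\sqrt2$ about the origin;
- a point $z^\circ\in Z$ and a radius $\epsilon>0$;
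- a function $h(z,\xi)=\max_{k\in[J]}\xi^\top H_kz$ with $\|H_k\|_{\rm op}\le1$.

For $S\subseteq Z$, define

$$\mathcal Q(S)=\{\mathbb Q\in\mathscr P(\Xi):\mathbb E_{\mathbb Q}[h(z,\tilde\xi)]\le\epsilon\ \ \forall z\in S\},\qquad\Phi(S)=\sup_{\mathbb Q\in\mathcal Q(S)}\mathbb E_{\mathbb Q}[h(z^\circ,\tilde\xi)].$$

**Lemma 4.** *Let $0\le\phi<\phi+\Delta\le1$. Suppose that $\Phi(Z)\le\phi$, and that $\Phi(S)\ge\phi+\Delta$ whenever $|S|\le M$. Then there is an instance satisfying (A), with the same $\Xi$ and $J$ and with $0<R<11$, such that for every $T\subseteq\mathcal X$ with $|T|\le M$, the minimizer $x_T$ of $F_T$ is unique and $F(x_T)-v\ge\Delta/2$.*

*Proof.* Take $\hat{\mathbb P}_N=\delta_0$, $\Omega=3$ and

$$\mathcal X=\{(az^\circ+bz,\,a,\,b):\ z\in Z,\ a,b\ge0,\ a+b\le1\},$$

$$\ell\big((x',a,b),\xi\big)=h(x',\xi)-(\phi+\Delta/2)\,a+3b.$$

The set $\mathcal X$ is the convex hull of $0$, $(z^\circ,1,0)$ and $Z\times\{(0,1)\}$. We have $3\le\|C_k\|_{\rm op}\le\sqrt{10}$, $R_x^2\le3$ and $R_\xi^2\le2$. Hence $0<R\le\sqrt{120}$.

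Every $(x',a,b)\in\mathcal X$ has $x'=(a+b)z'$ for some $z'\in Z$. As a test decision, it imposes $(a+b)\mathbb E_{\mathbb Q}[h(z',\tilde\xi)]\le\epsilon$, which follows from $\mathbb E_{\mathbb Q}[h(z',\tilde\xi)]\le\epsilon$. So if $|T|\le M$, then $\mathcal P(T)\supseteq\mathcal Q(S)$ for some $S$ with $|S|\le M$.

Since $|\xi^\top H_kz|\le2$, we have $h(az^\circ+bz,\xi)\ge a\,h(z^\circ,\xi)-2b$. It follows that

$$F_T(x',a,b)\ge a\Delta/2+b.$$

As $\ell(0,\cdot)=0$, the unique minimizer is $x_T=0$, and $F(0)=0$.

On the other hand, the test decisions $(z,0,1)$ show that $\mathcal P(\mathcal X)\subseteq\mathcal Q(Z)$. Therefore $v\le F(z^\circ,1,0)\le-\Delta/2$. ∎

The first construction assigns distinct patterns to the vertices of a simplex.

**Lemma 5.** *Let $J\ge2$ and $1\le M<J^J$. Put $n=\min\{2M,J^J\}$ and $\mu=1-M/n$. Some evaluation problem with $J$ pieces and convex $\Xi$ satisfies the hypotheses of Lemma 4 with $\Delta=\mu/(16\sqrt M)$.*

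*Proof.* Let $r$ be the least positive integer with $r^r\ge n$, so that $2\le r\le J$. Since $2M>(r-1)^{r-1}$ and $8(r-1)^{r-1}\ge r^3$ for all $r\ge2$,

$$r^3\le16M.\tag{9}$$

Choose distinct words $\pi_1,\dots,\pi_n\in[r]^r$. Put $\kappa=r^{-1/2}$ and $\epsilon=\kappa/2$. For a probability vector $p=(p_0,\dots,p_n)$, define the $r\times r$ matrix

$$G_{jk}(p)=\kappa\Big(\frac{p_0}2\,\mathbf 1[j=k]+\sum_{i\ge1:\ \pi_i(j)=k}p_i\Big).$$

Each row is nonnegative with sum at most $\kappa$, so the Frobenius norm of $G(p)$ is at most one. Let $Z$ be the set of pairs $(p,G(p))$. Let $z^i$ be the pair with $p=e_i$, and let $z^\circ=z^0$. Set

$$\Xi=\Big\{(s,u)\in\mathbb R_+^r\times\mathbb R^n:\ \sum_js_j\le1,\ \|u\|\le1,\ \sum_iu_i=0\Big\},$$

$$h\big((p,G),(s,u)\big)=\max_{k\in[r]}\Big(\sum_js_jG_{jk}+\sum_{i\ge1}u_ip_i\Big).$$

Each $H_k$ selects distinct coordinates of $(p,G)$ and so has norm one. We repeat a piece if $r<J$.

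*All test decisions.* For $\xi=(s,u)\in\Xi$, we have $h(z^\circ,\xi)=\kappa\|s\|_\infty/2$. For $i\ge1$, we have $h(z^i,\xi)\ge\kappa\|s\|_\infty+u_i$. Since $\sum_iu_i=0$,

$$\frac1n\sum_{i\ge1}h(z^i,\xi)\ge2h(z^\circ,\xi).$$

Hence $\Phi(Z)\le\phi:=\kappa/4$.

*Mixtures of vertices.* Fix $p$ and let $\omega=\max_{i\ge1}p_i$. Choose a maximizing column $\pi(j)$ in each row $j$ of $G(p)$. The word $\pi$ equals at most one $\pi_i$, and agrees with each of the others in at most $r-1$ positions. The coefficient of $\kappa p_0$ in $\sum_jG_{j\pi(j)}$ is at most $r/2\le r-1$. Therefore

$$\frac1r\sum_j\max_kG_{jk}(p)\le\kappa\Big(1-\frac{1-\omega}r\Big).\tag{10}$$

*At most $M$ test decisions.* Let $|S|\le M$. Choose $I\subseteq[n]$ with $|I|=M$ that contains, for each point of $S$, an index attaining its value $\omega$. Put $\zeta=\mu/(8\sqrt M)$. By (9),

$$\zeta/\mu\le\kappa/(2r).\tag{11}$$

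Let $u_i=-\zeta$ for $i\in I$, and $u_i=\zeta(1/\mu-1)$ otherwise. Then $\sum_iu_i=0$ and $\|u\|^2=\zeta^2M/\mu\le1$.

Put $q=1/2+\zeta/\kappa$, which is at most one by (11). Let $\mathbb Q$ assign mass $q/r$ to each point $(e_j,u)$ and mass $1-q$ to $(0,u)$. For $z=(p,G(p))\in S$, the choice of $I$ gives

$$\sum_{i\ge1}u_ip_i\le-\zeta\omega+(1-\omega)\zeta(1/\mu-1)=-\zeta+(1-\omega)\zeta/\mu.$$

Combining this with (10), (11) and $q\ge1/2$, we obtain

$$\mathbb E_{\mathbb Q}[h(z,\tilde\xi)]\le q\kappa-(1-\omega)\frac\kappa{2r}-\zeta+(1-\omega)\frac\zeta\mu\le q\kappa-\zeta=\epsilon.$$

Thus $\mathbb Q\in\mathcal Q(S)$, and $\Phi(S)\ge q\kappa/2=\phi+\zeta/2$. ∎

The second construction needs a small set of sign vectors whose convex hull contains a large cube. Such sets are known from the geometry of random polytopes (Litvak et al. 2005). We give a short proof from the ε-net theorem (Haussler and Welzl 1987, Blumer et al. 1989). That theorem states that, for a probability measure on a finite subset of $\mathbb R^n$ and $\vartheta\le1/2$, some $\mathcal O((n/\vartheta)\log(1/\vartheta))$ points of that subset meet every half-space of measure at least $\vartheta$.

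**Lemma 6.** *There is an absolute constant $C_0\ge3$ with the following property. Let $t$ be an integer with $1\le t\le M$, and let $J\ge C_0^tM$. Put $n=2M$ and $\delta=\frac14\sqrt{t/M}$. Then there are $\sigma_1,\dots,\sigma_J\in\{\pm1\}^n$ whose convex hull contains $[-\delta,\delta]^n$.*

*Proof.* Split $[n]$ into $t$ blocks, each of size at most $4M/t$. Fix $w\in\mathbb R^n$, and let $\sigma$ be uniform on $\{\pm1\}^n$. For a block $E$, the sum $\sum_{i\in E}\sigma_iw_i$ is symmetric, with second moment $\|w_E\|^2$ and fourth moment at most $3\|w_E\|^4$. By the Paley–Zygmund inequality, it is at least $\|w_E\|/2\ge\delta\|w_E\|_1$ with probability at least $3/32$.

The blocks are independent, so the half-space $\{\sigma:\sigma^\top w\ge\delta\|w\|_1\}$ has measure at least $(3/32)^t$. The ε-net theorem gives at most $C_0^tM$ sign vectors that meet all these half-spaces. Repeating vectors if necessary, we obtain $\max_{j\in[J]}\sigma_j^\top w\ge\delta\|w\|_1$ for all $w$. This inequality between support functions is the claimed inclusion. ∎

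**Lemma 7.** *Under the hypotheses of Lemma 6, some evaluation problem with $J$ pieces and convex $\Xi$ satisfies the hypotheses of Lemma 4 with $\Delta=\delta/18$.*

*Proof.* Let $\sigma_{ji}$ be the $i$th entry of $\sigma_j$. For $i\in[n]$ and $j\in[J]$, define

$$A_{0j}=\frac12,\qquad A_{ij}=\frac34+\frac18\Big(\sigma_{ji}-\frac1n\sum_{l\in[n]}\sigma_{jl}\Big).$$

All entries lie in $[1/2,1]$, and $\frac1n\sum_{i\ge1}A_{ij}=3/4$ for each $j$.

Let $Z$ be the probability simplex on $\{0,\dots,n\}$, and let $z^\circ=e_0$. Take $\Xi=\{s\in\mathbb R_+^J:\sum_js_j\le1\}$, $\epsilon=1/2$ and

$$h(z,s)=\max_{k\in[J]}\ \sum_{(i,j):\ i+j\equiv k\ (\mathrm{mod}\ J)}A_{ij}z_is_j.$$

Since $n+1\le J$, each $H_k$ has at most one nonzero entry in each row and column. Hence $\|H_k\|_{\rm op}\le1$, and

$$h(e_i,s)=\max_jA_{ij}s_j,\qquad h(z,e_j)=\max_iA_{ij}z_i.$$

*All test decisions.* Evaluating each maximum at a largest coordinate of $s$ gives

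$$\frac1n\sum_{i\ge1}h(e_i,s)\ge\frac34\|s\|_\infty=\frac32h(z^\circ,s).$$

Hence $\Phi(Z)\le\phi:=1/3$.

*At most $M$ test decisions.* For $z\in Z$, let $i(z)$ index a largest coordinate. All other coordinates are at most $1/2$, so

$$h(z,e_j)\le A_{i(z),j}\qquad\forall j\in[J].\tag{12}$$

Let $|S|\le M$. Choose $\tau\in\{\pm1\}^n$ with $\sum_i\tau_i=0$ such that $\tau_{i(z)}=-1$ for every $z\in S$ with $i(z)\ne0$. By Lemma 6, some probability vector $p$ satisfies $\sum_jp_j\sigma_j=\delta\tau$. It follows that

$$\sum_jA_{i(z),j}\,p_j\le a:=\frac34-\frac\delta8\qquad\forall z\in S,$$

where the case $i(z)=0$ uses $a\ge1/2$.

Let $\mathbb Q$ assign mass $p_j/(2a)$ to $e_j$ and the remaining mass to $0$. By (12), $\mathbb Q\in\mathcal Q(S)$. Therefore $\Phi(S)\ge1/(4a)\ge1/3+\delta/18$. ∎

*Proof of Theorem 3.* Suppose first that $J<C_0M$, so that $\psi(J,M)=\mathcal O(M^{-1/2})$. In Lemma 5, we have $\mu\ge\frac12(1-M/J^J)$. Lemmas 4 and 5 then give the bound.

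Suppose next that $J\ge C_0M$. Take $t=\min\{M,\lfloor\log_{C_0}(J/M)\rfloor\}$. For $y\ge C_0$,

$$\lfloor\log_{C_0}y\rfloor\ge\frac{\log(2+y)}{4\log C_0}.$$

Thus $\delta$ is at least an absolute constant times $\psi(J,M)$, and Lemmas 4 and 7 give the bound. The dimension estimates follow from the two constructions and (9). ∎

*Proof of Proposition 1.* We modify the proof of Lemma 5. Take $n=2M$ and $r=\max\{2,\lceil\log_2n\rceil\}$. Then $M\ge2^{r-2}$ and $2^{r+2}\ge r^3$, so (9) holds.

Choose distinct words $\pi_i\in[2]^r$, and let $k$ range over $[2]$. In the definition of $G_{jk}$, replace $\mathbf 1[j=k]$ by $1$. Each row of $G$ then sums to $\kappa$. In the definition of $\Xi$, restrict $s$ to $\{0,e_1,\dots,e_r\}$.

On this support, we still have $h(z^\circ,\xi)=\kappa\|s\|_\infty/2$ and $h(z^i,\xi)\ge\kappa\|s\|_\infty+u_i$. The derivation of (10) is unchanged, and the distribution $\mathbb Q$ is supported on the new $\Xi$. The proof therefore gives $\Delta=1/(32\sqrt M)$. Lemma 4 does not require $\Xi$ to be convex, so it yields the claim. ∎

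## Appendix C. Proofs of Section 4

Consider a 3-CNF formula with $m$ clauses and $d\le3m$ variables. Call a face of $[0,1]^d$ *good* if one of its vertices satisfies the formula, and *bad* otherwise.

**Lemma 8.** *Fix an integer $K\ge2$. Given the formula and faces $W_1,\dots,W_K$, one can construct in polynomial time a polyhedral instance with*

$$J\log J=\mathcal O(m),\qquad\epsilon=1/K,\qquad R\le\operatorname{poly}(m),\qquad R_\xi=1,\qquad\Omega=2.$$

*Its decisions include coordinates $\alpha_1,\dots,\alpha_K\ge0$ with sum at most one. If some face is good, then every $x\in\mathcal X$ with $F(x)-v\le\rho\epsilon$ satisfies*

$$\sum_{a:\ W_a\text{ good}}\alpha_a\ge1-\rho-1/K.$$

*Proof.* Let $J$ be the least integer with $J\ge3$ and $J\lfloor\log_3J\rfloor\ge m$, and put $t=\lfloor\log_3J\rfloor$. Then $J\log J=\mathcal O(m)$. Repeating clauses if necessary, divide the formula into $J$ groups of $t$ clauses.

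In each group there are at most $3^t\le J$ ways to select one literal from every clause. Index these selections by $k\in[J]$, allowing repetitions. At $w\in[0,1]^d$, a literal has value $w_i$ or $1-w_i$. Let $U_{jk}(w)$ be the sum of $1-\text{value}$ over the literals in selection $k$ of group $j$. This function is affine, with values in $[0,t]$.

At a satisfying assignment $w^\star$, we have $\min_kU_{jk}(w^\star)=0$ for every $j$. On a bad face $W$,

$$\sum_j\min_kU_{jk}(w)\ge1\qquad\forall w\in W.\tag{13}$$

Indeed, for fixed selections the sum is affine in $w$, and it is at least one at every vertex of $W$.

*The instance.* Let $\mathcal X$ consist of all $x=(\alpha_a,\theta_a,\theta_aw_a)_{a\in[K]}$ with

$$\alpha_a,\theta_a\ge0,\qquad w_a\in W_a,\qquad\sum_a(\alpha_a+\theta_a)=1.$$

This is a polytope with $\mathcal O(Kd)$ defining inequalities. Take $\Xi=\{s\in\mathbb R_+^{K\times J}:\sum_{a,j}s_{aj}\le1\}$, $\hat{\mathbb P}_N=\delta_0$ and $\Omega=2$. Define

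$$\ell(x,s)=(Jt+1)\sum_a\theta_a+\max_{k\in[J]}\sum_a\Big[\alpha_a\Big(s_{ak}-Jt\sum_{j\ne k}s_{aj}\Big)+K\theta_a\sum_js_{aj}\big(1-JU_{jk}(w_a)\big)\Big].$$

Each product $\theta_aU_{jk}(w_a)$ is linear in $x$, so the loss has $J$ biaffine pieces. Its coefficients and dimensions are polynomial in $m$, and hence so is $R$. Also $\hat L(x)=(Jt+1)\sum_a\theta_a$.

*An upper bound on $v$.* Suppose $W_a$ contains a satisfying assignment $w^\star$. Let $x^a$ be the decision with $\alpha_a=1$. Let $z^a$ be the decision with $\theta_a=1$ and $w_a=w^\star$.

Given $j$, choose $k$ with $U_{jk}(w^\star)=0$. Using piece $k$ and the bounds $U_{j'k}\le t$, we get

$$\ell(z^a,s)-\hat L(z^a)\ge K\Big(s_{aj}-Jt\sum_{j'\ne j}s_{aj'}\Big).$$

The maximum of the right-hand side over $j$ is $K\ell(x^a,s)$. The constraint of the test decision $z^a$ therefore implies

$$v\le F(x^a)\le\epsilon/K.\tag{14}$$

*A lower bound on $F$.* Let $\mathbb Q$ assign mass $1/(KJ)$ to each coordinate vector $e_{aj}$ with $W_a$ bad, and the remaining mass to $0$. For every $x\in\mathcal X$,

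$$\alpha_a-KJt\,\theta_a\ \le\ \ell(x,e_{aj})-\hat L(x)\ \le\ \alpha_a+K\theta_a\Big(1-J\min_kU_{jk}(w_a)\Big),$$

where the left inequality uses the piece $k=j$. Averaging the right inequality and applying (13) gives

$$L_{\mathbb Q}(x)-\hat L(x)\le\frac1K\sum_{a\text{ bad}}\alpha_a\le\epsilon.$$

Thus $\mathbb Q\in\mathcal P(\mathcal X)$. Averaging the left inequality then gives

$$F(x)\ge L_{\mathbb Q}(x)\ge\frac1K\sum_{a\text{ bad}}\alpha_a+\sum_a\theta_a\ge\epsilon\Big(1-\sum_{a\text{ good}}\alpha_a\Big).$$

Combining this with (14) proves the lemma. ∎

*Proof of Theorem 4.* For part 1, note that $\Omega\ge R_\xi^2$ lets us replace $(\alpha,\beta)$ in (5) by $(\alpha+\beta\Omega,0)$. After dualizing the $J$ robust linear constraints, (5) becomes a linear program of size $J^J\operatorname{poly}(\mathsf b)$. ERM is a linear program of polynomial size. By (4), its solution satisfies $F(x)\le\min\hat L+\epsilon\le v+\epsilon$.

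For parts 2 and 3, fix an integer $K>3/(1-\rho)$. Suppose an algorithm returns $\rho\epsilon$-optimal decisions. Given $K$ faces, run it on the instance of Lemma 8, and discard a face with the smallest $\alpha_a$. The discarded weight is at most $1/K$. If some face is good, the good faces have total weight at least $1-\rho-1/K>1/K$, so a good face survives.

This step lets us decide satisfiability. Start with the list containing only $[0,1]^d$, and process the variables in order. For each variable, split every listed face in two by fixing that variable. Then, while the list has at least $K$ members, apply the discarding step to any $K$ of them.

If the formula is satisfiable, the list always contains a good face. At the end, it consists of fewer than $K$ complete assignments, which we check directly. The procedure makes at most $dK$ calls to the algorithm. A polynomial-time algorithm would therefore give $\mathrm P=\mathrm{NP}$.

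An algorithm with running time $J^{cJ}\operatorname{poly}(\mathsf b)$ would decide 3-SAT in time $2^{C_3cm}\operatorname{poly}(m)$, where $C_3$ is absolute. This contradicts ETH when $C_3c<c_{\rm ETH}$.

For a randomized algorithm, repeat each call $\mathcal O(\log(dK))$ times. Replace any infeasible output by a fixed feasible one, and average the outputs. With probability at least $1-1/(3dK)$, at least half of the runs succeed. In that event, if some face is good, the good faces have average total weight at least $(1-\rho-1/K)/2>1/K$. The same discarding rule then applies. A union bound shows that satisfiable formulas are accepted with probability at least $2/3$. The final check never accepts an unsatisfiable formula, so $\mathrm{NP}=\mathrm{RP}$. ∎

*Proof of Corollary 1.* For a polyhedral instance, $\mathcal Y=\mathcal Y_0$ is a polytope with a description of polynomial size. The constraints in Lemma 1 can be written as

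$$\sum_j\max_k\ y_j^\top C_k\bar z\le\hat L(z)+\epsilon\qquad\forall z\in T.$$

Thus $F_T(x)$ is the value of a linear program of size $\operatorname{poly}(\mathsf b,M)$, in which $x$ enters only the objective, and does so affinely. Dualizing shows that a minimizer of $F_T$ can be computed in polynomial time.

Now take $\rho=1/2$ and $K=7$ in Lemma 8. Both $R/\epsilon$ and $\mathsf b$ are polynomial in $m$. The assumed rate therefore gives $F(x_T)-v\le\epsilon/2$, with probability at least $2/3$, for some $M=\operatorname{poly}(m)$. The proof of Theorem 4 uses only these instances, so it yields $\mathrm{NP}=\mathrm{RP}$. ∎
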